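\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[letterpaper,margin=1.2in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}{Definition}
\newcommand{\act}{\mathcal A}
\newcommand{\obs}{\mathcal O}
\newcommand{\Fq}{\mathbb F_q}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The Price of Transitivity in Nested Effects Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nested Effects Models (NEMs) explain a gene perturbation screen by a
graph on the $n$ perturbed genes. The graph was originally required to
be transitively closed. Tresch and Markowetz dropped this requirement
to make model search easier, and suggested a prior favoring transitive
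graphs as a compromise.

We prove that these choices lead to problems of very different
complexity. For binary data, the likelihood is determined by the
number of measurements that a model contradicts. Without transitivity,
this number can be minimized within a factor of $14$ in polynomial
time. With transitivity, it is NP-hard to come within a factor of
$n^{1/15}$, although a factor of $6n$ is achievable. Polynomial
hardness persists if violations of transitivity are merely penalized,
with any fixed positive weight, and it holds for data that are close
to an identifiable three-level hierarchy. The proof is elementary and
does not use the PCP theorem. Its first step also shows that the
minimum weight of an input accepted by a monotone circuit is NP-hard
to approximate within a polynomial factor.
\end{abstract}

\section{Introduction}

A perturbation screen silences the genes of a pathway one at a time
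and records which of many downstream reporters respond. The pathway
itself is not observed. Nested Effects Models
\citep{markowetz05,markowetz07} infer it from the principle that
silencing an upstream gene produces all the effects of silencing a
downstream gene. Fitting a model means choosing both a graph on the
genes and an attachment of the reporters to the genes.

\paragraph{Should the graph be transitive?}
If edges stand for causal influence, the graph ought to be
transitively closed. Transitive graphs are awkward to search, and
larger models have been assembled heuristically from small pieces
\citep{markowetz07,froehlich07}. \citet{tresch08} held transitivity
responsible for the computational difficulty and admitted all directed
graphs. Their evidence concerned local search: single edges can then
be changed freely, and the score can be updated quickly. Since this
gives up the causal interpretation, they proposed to recover some of
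it through a prior that favors transitive graphs.

This leaves two questions. Does dropping transitivity make good models
easier to find, or does it only suit one search strategy? If it does
help, does the advantage survive a prior favoring transitivity? We
show that in the worst case the advantage is real and large, and that
such a prior removes it.

\paragraph{Complexity of related problems}
Editing a given directed graph into a transitive one is NP-hard
\citep{weller12}, and a weighted maximization version has a
$4$-approximation \citep{irmai25}. In these problems no attachment has
to be inferred. Fitting a tree-shaped NEM is essentially the
minimum-flip problem of phylogenetics. It is NP-hard \citep{chen06},
and if entries may be missing it is NP-hard to approximate within any
constant \citep{boecker11}. For general or transitive NEMs we know of
no earlier approximation guarantee or inapproximability result.

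Our lower bound passes through the problem of satisfying a monotone
circuit with few ones \citep{alekhnovich01}. For circuits of size $S$,
the largest NP-hardness factor that we know from the literature is
$2^{(\log S)^{1-o(1)}}$, obtained from probabilistically checkable
proofs \citep{dinur04}. \citet{umans99} obtained polynomial factors
for monotone sets described by more powerful, non-monotone circuits.
We need, and prove, a polynomial factor for plain reachability
conditions.

\paragraph{Overview of this paper}
Section~\ref{sec:def} defines the learning problems. We first give a
constant-factor algorithm for general NEMs
(Section~\ref{sec:general}). Second, we state our main result, a
polynomial lower bound for transitive and nearly transitive NEMs,
together with a polynomial upper bound (Section~\ref{sec:transitive}).
Third, we construct the data sets behind the lower bound
(Section~\ref{sec:construction}). The numbered statements are proved
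in the appendix.

\section{Definition of the learning problems}\label{sec:def}

Let $\act$ be a set of $n$ actions and $\obs$ a set of $m$
observables. The data form a binary matrix $D$ with one row per action
and one column per observable, without missing entries. We identify
column $s$ with the set $D_s=\{a: D_{as}=1\}$.

\begin{defi}
A {\em nested effects model} consists of a directed {\em actions
graph} $\Gamma$ on $\act$ that contains all loops $a\to a$, and a map
$\theta:\obs\to\act$. It predicts the columns
\[
F_s=\pa(\theta(s)),\qquad\text{where }\pa(a)=\{b: b\to a\}.
\]
We call $\theta(s)$ the {\em anchor} of $s$. The model is {\em
transitive} if $\Gamma$ is transitively closed.
\end{defi}

In the matrix notation of \citet{tresch08} this reads
$F=\Gamma\Theta$. Every predicted column contains its anchor, and
different predicted columns have different anchors. Transitivity adds
the familiar nesting condition.

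\begin{lem}\label{lem:nest}
Let sets $F_s\subseteq\act$ and anchors $\theta(s)\in F_s$ be given.
They arise from a transitive NEM if and only if, for all $s$ and $t$,
\begin{equation}\label{eq:nest}
\theta(s)\in F_t\quad\Longrightarrow\quad F_s\subseteq F_t .
\end{equation}
\end{lem}

\paragraph{Likelihood}
The number of {\em errors} of a model is
\[
\err(\Gamma,\theta)=\sum_{s\in\obs}|F_s\,\triangle\,D_s| .
\]
Suppose that measurements are flipped independently with probability
$\eta<1/2$, and let $\kappa=\log((1-\eta)/\eta)$. The log likelihood
ratios are $R_{sa}=\kappa(2D_{as}-1)$, and the score of
\citet{tresch08} becomes
\[
\tr(\Gamma\Theta R)=\kappa\sum_{s}|D_s|-\kappa\,\err(\Gamma,\theta).
\]
Thus $\kappa\err$ is the log likelihood lost against a perfect fit,
and maximum likelihood means minimum $\err$. All approximation factors
refer to this loss. Unequal false positive and false negative rates
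give the two kinds of error different weights, which changes our
factors by at most the ratio of the weights.

\paragraph{Priors favoring transitivity}
There are several ways to measure how far a graph is from being
transitive. We work with a measure that is a lower bound for the usual
ones.

\begin{defi}
A {\em violation} in $\Gamma$ is a triple $(a,b,c)$ with $a\to b$,
$b\to c$ and $a\not\to c$. Its {\em pairs} are $(a,b)$, $(b,c)$ and
$(a,c)$. Let $\tau(\Gamma)$ be the least size of a set that contains a
pair of every violation. A {\em transitivity penalty} is a function
$V(\Gamma)\ge\tau(\Gamma)$ that vanishes on transitive graphs.
\end{defi}

Examples are the number of violations, the number of edges added by
transitive closure, and the edit distance to the nearest transitive
graph. Under a prior proportional to $\exp(-\kappa\lambda V(\Gamma))$,
uniform in $\theta$, the maximum a posteriori model minimizes
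\begin{equation}\label{eq:map}
\err(\Gamma,\theta)+\lambda V(\Gamma).
\end{equation}

\section{Inference of general actions graphs}\label{sec:general}

In a general NEM the $n$ parent sets can be chosen independently,
subject only to $a\in\pa(a)$. One can therefore cluster the
observables around $n$ centers first, and afterwards decide which
action represents which center.

\begin{thm}\label{thm:general}
There is a polynomial-time algorithm that finds a NEM with at most
$14$ times as many errors as the best NEM.
\end{thm}

In particular, suppose that $D$ arises from the predictions of a NEM,
transitive or not, by changing any $E$ entries. Then the algorithm
recovers those predictions up to $15E$ entries.

\paragraph{Exact optimization}
The factor cannot be lowered to $1$ unless $\mathrm P=\mathrm{NP}$.
Given $l$ columns in $\{0,1\}^d$, it is NP-hard to choose two centers
that minimize the total Hamming distance to the nearer center
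\citep{feige14}. Append $d+2$ rows of ones. For every row $b$ except
the last two, add $dl+1$ columns equal to $\{b\}$. Some NEM has at
most $dl$ errors, so an optimal NEM predicts each $\{b\}$, which
forces $\pa(b)=\{b\}$. These sets are at distance more than $d$ from
the original columns. The optimal parent sets of the last two actions
therefore give two optimal centers.

\section{Inference of transitive actions graphs}\label{sec:transitive}

Our main result says that data with a good transitive explanation
cannot be told apart efficiently from data for which every good
explanation is far from transitive.

\begin{thm}\label{thm:main}
Given a binary matrix $D$ with $n$ rows and an integer $k\ge1$, it is
NP-hard to distinguish between the following cases.
\begin{enumerate}
\item[(i)] Some transitive NEM has at most $k$ errors.
\item[(ii)] Every NEM, transitive or not, satisfies
$\err(\Gamma,\theta)+\tau(\Gamma)>n^{1/15}k$.
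\end{enumerate}
In case (i) one may require in addition that $\Gamma$ is a partial
order with three levels and that every action anchors an observable.
\end{thm}

The models in the last sentence have distinct parent sets and no
cycles other than loops. They are therefore determined by their
predictions \citep[Theorem~3]{tresch08}, and the difficulty does not
come from observational equivalence.

\begin{cor}\label{cor:approx}
Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds
\begin{enumerate}
\item[(a)] a transitive NEM with at most $n^{1/15}$ times as many
errors as the best transitive NEM, or
\item[(b)] a NEM that minimizes \eqref{eq:map} within a factor of
$\frac13\min(1,\lambda)\,n^{1/15}$, for any given transitivity penalty
$V$ and weight $\lambda>0$.
\end{enumerate}
\end{cor}

So the best achievable factor for \eqref{eq:map} is constant at
$\lambda=0$ and at least polynomial at every fixed $\lambda>0$. For
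transitive models there is also a polynomial upper bound, which makes
the best achievable factor $n^{\Theta(1)}$.

\begin{thm}\label{thm:upper}
There is a polynomial-time algorithm that finds a transitive NEM with
at most $6n$ times as many errors as the best transitive NEM.
\end{thm}

\section{Construction of hard data sets}\label{sec:construction}

We reduce from the NP-complete Exact Cover problem \citep{karp72}:
given $S_1,\dots,S_N\subseteq\{0,\dots,M-1\}$, do some of these sets
partition the ground set? Put
\begin{equation}\label{eq:param}
r=2^{120}N^{16}M^4,\qquad\text{and choose a prime $q$ with }\
512Mr^3<q\le1024Mr^3 .
\end{equation}
The reduction has two steps. The first creates a polynomial gap in a
problem about paths. The second expresses that problem as a
perturbation screen.

\subsection{Labelled paths}\label{sec:paths}

Over the field $\Fq$ define the polynomials
\[
f_j(z)=\sum_{i\in S_j}z^i,\qquad f(z)=\sum_{i=0}^{M-1}z^i .
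\]
Since $q>N$, an index set $J$ gives an exact cover if and only if
$\sum_{j\in J}f_j=f$.

For each $(z,z')\in\Fq^2$ we build a graph $G_{z,z'}$ that follows the
partial sums at the two points $z$ and $z'$. It has layers
$0,\dots,N$. Layer $0$ contains only the {\em source} $(0,0)$, and
layer $N$ only the {\em sink} $(f(z),f(z'))$. Every other layer is a
copy of $\Fq^2$. A vertex $(y,y')$ in layer $j-1$ has arcs to
\[
(y,y')\qquad\text{and}\qquad(y+f_j(z),\,y'+f_j(z'))
\]
in layer $j$, whenever these vertices exist.

The $q^2$ graphs are vertex-disjoint, but they share labels. The {\em
labels of layer $j$}, for $1\le j\le N$, are the triples $(j,z,y)$
with $z,y\in\Fq$. The vertex $(y,y')$ in layer $j\ge1$ of $G_{z,z'}$
carries the labels $(j,z,y)$ and $(j,z',y')$. A set $H$ of labels {\em
opens} a graph if it contains all labels along some path from source
to sink.

\begin{lem}\label{lem:paths}
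If there is an exact cover, some set of $Nq$ labels opens all $q^2$
graphs. If there is none, no set of at most $rq$ labels opens more
than half of them.
\end{lem}

The proof explains why two evaluation points are used. Only
$O(r/\delta)$ partial sums can agree with $H$ at a fraction $\delta$
of all points. Any other partial sum agrees with $H$ at two random
points with probability below $\delta^2$. If $\delta$ is a small
multiple of $1/r$, then in most graphs an open path cannot take even
one step out of this short list.

The ingredients are classical: Karp's encoding of exact covers as
subset sums, fingerprinting by polynomial evaluation, the Johnson
bound from coding theory, and the pruning of a tree of prefixes to a
short list, as in \citet{goldreich89}. We have not seen them combined
to produce a gap in this way.

\subsection{The data matrix}\label{sec:matrix}

We use the standard translation of paths into perfect matchings
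\citep[see][]{chandra84}. Each inner vertex has a column and a row
that can anchor it. The source has a column but no row, so it must
take the row of a successor. That successor must then take the row of
one of its own successors, and so on until the sink is reached.
Transitivity makes these moves pay for the labels on the path. A label
is paid for only once, however many paths use it.

Let $h=\lceil q/r\rceil$, so that $q\le rh\le2q$.

\paragraph{Observables}
There are three kinds of {\em main columns}:
\begin{itemize}
\item one {\em vertex column} for each vertex $v$ that is not a sink,
also denoted by $v$;
\item $r$ {\em guards} for each vertex $w$ that is not a source;
\item $h$ {\em label columns of type $(\ell,i)$} for each label $\ell$
and each $i\in\{1,\dots,r\}$.
\end{itemize}
Guards and label columns are together called {\em reference columns}.

\paragraph{Actions}
There are three kinds of rows:
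\begin{itemize}
\item a {\em vertex row} $a_w$ for each vertex $w$ that is not a
source;
\item a {\em private row} $p_t$ for each reference column $t$;
\item {\em block rows}, divided into disjoint blocks of size $r$: a
block $Z_t$ for each main column $t$, and a block
$B_j=\{b_{j,1},\dots,b_{j,r}\}$ for each $j=0,\dots,N-1$.
\end{itemize}

\paragraph{Measurements}
For a vertex $v$ in layer $j<N$ let $C_v=Z_v\cup B_j$, and for a sink
let $C_v=\emptyset$. For a vertex $w$ that is not a source let
\[
U_w=\{a_w\}\cup C_w\cup\bigcup_{v\text{ predecessor of }w}C_v .
\]
The main columns of $D$ are
\begin{align*}
D_v&=C_v\cup\{a_v\}
 &&\text{for a vertex column (without $a_v$ for a source)},\\
D_t&=Z_t\cup\{p_t\}\cup U_w
 &&\text{for a guard of $w$},\\
D_t&=Z_t\cup\{p_t\}\cup\bigcup_{w\text{ carries }\ell}
 \bigl(U_w\setminus\{b_{j-1,i}\}\bigr)
 &&\text{for type $(\ell,i)$, with $\ell$ in layer $j$}.
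\end{align*}
Finally, for each block row $b$ we add $rq^2$ columns equal to
$\{b\}$, which we call {\em pins}.

\begin{lem}\label{lem:yes}
If there is an exact cover, some transitive NEM has at most $4Nq^2$
errors on $D$. Its graph is a partial order with three levels, and
every action anchors an observable.
\end{lem}

\begin{lem}\label{lem:no}
If there is no exact cover, every NEM satisfies
$\err(\Gamma,\theta)+\tau(\Gamma)\ge rq^2/8$.
\end{lem}

The ratio of the two bounds is $r/(32N)$, and
Theorem~\ref{thm:main} follows by counting rows.

\section{Discussion}

\paragraph{General NEMs}
The enlarged model space of \citet{tresch08} has a provable
computational advantage. If some transitive model has $k$ errors, a
general model with at most $14k$ errors can be found efficiently.
Finding a transitive one with at most $n^{1/15}k$ errors is NP-hard.

\paragraph{Priors and model search}
Corollary~\ref{cor:approx} concerns all algorithms, so it cannot be
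avoided by a better choice of moves, or by fitting a general graph and
repairing it afterwards. Its proof applies equally to randomized
methods, such as simulated annealing run for polynomially many steps,
unless $\mathrm{NP}=\mathrm{RP}$.

\paragraph{Monotone circuits}
Lemma~\ref{lem:paths} may be useful elsewhere. Whether $H$ opens all
graphs is decided by a monotone circuit of size
$S=O(Nq^4)=O(NM^4r^{12})$: a vertex is reached if its labels are
present and one of its predecessors is reached. The gap $r/N$ exceeds
$S^{1/13}$ by \eqref{eq:param}. Hence it is NP-hard to distinguish
monotone circuits that accept an input with $K$ ones from those that
reject all inputs with at most $S^{1/13}K$ ones.

\paragraph{Limitations}
We have not determined the exact exponent for transitive models, which
lies between $1/15$ and $1$. The algorithms assume complete binary
data. The lower bound is asymptotic and concerns worst-case data. It
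does not exclude efficient recovery from many observables with
independent noise, a setting related to noisy population recovery
\citep{de16}. Finally, optimizing a score is a different matter from
its statistical consistency; see \citet{satas26} for the case of
trees.

\section*{Appendix: Proofs of Theorems}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\paragraph{Lemma~\ref{lem:nest}}
{\em Sets $F_s$ with anchors $\theta(s)\in F_s$ arise from a
transitive NEM if and only if \eqref{eq:nest} holds.}

\begin{proof}
In a transitive NEM, $b\to\theta(s)\to\theta(t)$ implies
$b\to\theta(t)$, which is \eqref{eq:nest}. Conversely, put $b\to a$ if
every $F_t$ that contains $a$ also contains $b$. This relation is
reflexive and transitive. The set $\pa(\theta(s))$ is the intersection
of all $F_t$ that contain $\theta(s)$. One of these is $F_s$, and by
\eqref{eq:nest} all of them contain $F_s$.
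\end{proof}

\paragraph{Theorem~\ref{thm:general}}
{\em The best NEM can be approximated within a factor of $14$ in
polynomial time.}

\begin{proof}
Let $(\Gamma^*,\theta^*)$ be optimal, with $E$ errors. Consider the
problem of choosing at most $n$ distinct data columns as centers, so
as to minimize the total Hamming distance from all data columns to
their nearest centers. Its optimum is at most $2E$. To see this,
choose for each anchor $a$ the data column anchored at $a$ that is
closest to $\pa_{\Gamma^*}(a)$, and apply the triangle inequality.

This is a metric $k$-median problem. A solution that cannot be
improved by exchanging at most $p$ centers costs at most $3+2/p$ times
the optimum \citep{arya04}. Costs are integers between $0$ and $nm$,
so local search with $p=8$ takes polynomial time. It returns a set
$\mathcal C$ of at most $n$ centers with cost at most $6.5E$.

Let $w(C)$ be the number of data columns equal to the center $C$. By
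solving an assignment problem, find an injection
$g:\mathcal C\to\act$ that minimizes the total weight of the centers
with $g(C)\notin C$. This minimum is at most $E$. Indeed, every center
of the form $\pa_{\Gamma^*}(a)$ can be sent to such an $a$, and this
partial injection can be extended arbitrarily. Every data column equal
to one of the other centers has an error in the optimal model.

Put $\pa(g(C))=C\cup\{g(C)\}$, and $\pa(a)=\{a\}$ for the remaining
actions. Anchor each observable at $g(C)$ for a nearest center $C$. A
column at distance $d\ge1$ from its center has at most $d+1\le2d$
errors. The columns at distance $0$ have at most $E$ errors together.
The total is at most $2\cdot6.5E+E=14E$.
\end{proof}

\paragraph{Theorem~\ref{thm:main}}
{\em It is NP-hard to distinguish data that have a transitive NEM with
at most $k$ errors from data on which every NEM has
$\err+\tau>n^{1/15}k$.}

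\begin{proof}
Take the matrix of Section~\ref{sec:matrix} and $k=4Nq^2$. The numbers
$r$ and $q$ are polynomial in $M$ and $N$, and $q$ exists by
Bertrand's postulate. The construction therefore takes polynomial
time.

There are at most $2Nq^4$ vertices and $Nq^2$ labels. The number of
main columns is thus at most $2Nq^4(1+r)+2Nq^3\le6Nq^4r$, and
\[
n\le Nr+2Nq^4+(r+1)\,6Nq^4r\le16Nq^4r^2\le2^{44}NM^4r^{14}.
\]
By \eqref{eq:param},
\[
\Bigl(\frac r{32N}\Bigr)^{15}=2^{45}NM^4r^{14}>n .
\]
Hence $rq^2/8=\frac r{32N}\,k>n^{1/15}k$. Lemmas~\ref{lem:yes} and
\ref{lem:no}, proved below, give case (i) if there is an exact cover
and case (ii) otherwise.
\end{proof}

\paragraph{Corollary~\ref{cor:approx}}
{\em Either of the two approximation algorithms would imply
$\mathrm P=\mathrm{NP}$.}

\begin{proof}
An algorithm as in (a) returns a model with at most $n^{1/15}k$ errors
in case (i) of Theorem~\ref{thm:main}. It cannot do so in case (ii),
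because its output has $\tau=0$.

For (b), greedily collect a maximal family of violations in the
returned graph such that no two have a pair in common. The total
number $\tau'$ of their pairs satisfies $\tau\le\tau'\le3\tau$. In
case (i) the minimum of \eqref{eq:map} is at most $k$. The output then
has $\err+\tau\le n^{1/15}k/3$, so $\err+\tau'\le n^{1/15}k$. In case
(ii), $\err+\tau'>n^{1/15}k$.
\end{proof}

\paragraph{Theorem~\ref{thm:upper}}
{\em The best transitive NEM can be approximated within a factor of
$6n$ in polynomial time.}

\begin{proof}
For each nonempty column $s$, let $\alpha(s)$ be the row in $D_s$ that
has the fewest ones in $D$. Ties are broken by a fixed order of the
rows. Two nonempty columns $s,t$ {\em conflict} if $\alpha(s)\in D_t$
and $D_s\not\subseteq D_t$, or vice versa. Set aside the empty columns
and the endpoints of a maximal matching in the conflict graph. By
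Lemma~\ref{lem:nest}, a transitive NEM with anchors $\alpha(s)$ fits
all remaining columns exactly. Anchor the columns set aside
arbitrarily, at a cost of at most $n$ errors each.

Let an optimal transitive NEM have predictions $F^*_s$, anchors
$\theta^*(s)$ and $E$ errors, of which $E_a$ lie in row $a$. It
suffices to show that at most $6E$ columns are set aside. Call $s$
{\em exact} if $D_s=F^*_s$, and let $O_a=\{s:a\in F^*_s\}$.

Consider each row $a$ that equals $\alpha(s)$ for some exact $s$.
Among these $s$ choose one, $s_a$, with $|D_{s_a}|$ largest, and put
$a^*=\theta^*(s_a)$. The map $a\mapsto a^*$ is injective, because
$a^*$ determines $D_{s_a}$, which determines $a$. Both $a$ and $a^*$
lie in $D_{s_a}$. Transitivity gives $O_{a^*}\subseteq O_a$, while by
the choice of $\alpha$ row $a$ of $D$ has no more ones than row $a^*$.
Therefore
\[
|O_a\setminus O_{a^*}|=|O_a|-|O_{a^*}|\le E_a+E_{a^*}.
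\]
The union $Y$ of the sets $O_a\setminus O_{a^*}$ thus has at most $2E$
elements.

Let $s,t\notin Y$ be exact, and suppose that $a=\alpha(s)\in D_t$.
Then $s$ and $t$ lie in $O_a$, hence in $O_{a^*}$. By \eqref{eq:nest},
both $D_s$ and $D_t$ contain $D_{s_a}$. The choice of $s_a$ gives
$D_s=D_{s_a}\subseteq D_t$. So every conflict involves a column that
is in $Y$ or is not exact.

If there are $E_0$ empty columns, at most $E-E_0$ nonempty columns are
not exact. The matching then has at most $3E-E_0$ edges, and at most
$E_0+2(3E-E_0)\le6E$ columns are set aside.
\end{proof}

\paragraph{Lemma~\ref{lem:paths}}
{\em With an exact cover, $Nq$ labels open all graphs. Without one,
$rq$ labels open at most half of them.}

\begin{proof}
Given an exact cover $J$, let $P_j=\sum_{i\in J,\,i\le j}f_i$. The
$Nq$ labels $(j,z,P_j(z))$ open every $G_{z,z'}$, along the path with
vertices $(P_j(z),P_j(z'))$.

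Now suppose that there is no exact cover, and let $|H|\le rq$. A {\em
state} is a pair $(j,P)$, where $P$ is the sum of some of the
polynomials $f_1,\dots,f_j$. For $j\ge1$ let
\[
A(j,P)=\{z\in\Fq:(j,z,P(z))\in H\},
\]
and call the state {\em popular} if $|A(j,P)|\ge q/(16r)$. We also
call the initial state $(0,0)$ popular.

A popular state with $j\ge1$ determines a subset of $H$ with at least
$q/(16r)$ elements, namely the labels $(j,z,P(z))$ for $z\in A(j,P)$.
The subsets of two different states share fewer than $M$ labels,
because distinct polynomials of degree below $M$ agree at fewer than
$M$ points. If there were $32r^2$ such states, we would have
\[
|H|\ge32r^2\cdot\frac q{16r}-\frac{(32r^2)^2}{2}M
=2rq-512Mr^4>rq .
\]
So there are at most $32r^2$ popular states, including the initial
one.

Call a state a {\em candidate} if it equals $(j+1,P)$ or
$(j+1,P+f_{j+1})$ for some popular state $(j,P)$ with $j<N$. There are
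at most $64r^2$ candidates. Call a pair $(z,z')$ {\em exceptional} if
\begin{enumerate}
\item[(1)] $z,z'\in A(j,P)$ for some candidate $(j,P)$ that is not
popular, or
\item[(2)] $P(z)=f(z)$ and $P(z')=f(z')$ for some candidate $(N,P)$.
\end{enumerate}
The fraction of pairs that satisfy (1) is at most $64r^2/(16r)^2=1/4$.
In (2) we have $P\ne f$, since there is no exact cover. The fraction
of pairs that satisfy (2) is therefore at most $64r^2(M/q)^2<1/4$.

It remains to show that $(z,z')$ is exceptional whenever $H$ opens
$G_{z,z'}$. An open path yields polynomials $P_0=0$ and
$P_j\in\{P_{j-1},P_{j-1}+f_j\}$ such that its vertex in layer $j$ is
$(P_j(z),P_j(z'))$. In particular, $z,z'\in A(j,P_j)$ for all $j\ge1$.
If some state $(j,P_j)$ is not popular, the first such state is a
candidate, and (1) holds. Otherwise $(N,P_N)$ is a candidate, and (2)
holds because the path ends in the sink.
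\end{proof}

\paragraph{Lemma~\ref{lem:yes}}
{\em With an exact cover, a three-level partial order in which every
action anchors an observable fits $D$ with at most $4Nq^2$ errors.}

\begin{proof}
Take the set $H$ of $Nq$ labels from Lemma~\ref{lem:paths}, and fix an
open path in each graph. We define predictions and anchors as follows.
\begin{itemize}
\item For each arc $(v,w)$ of a chosen path, let $F_v=C_v\cup\{a_w\}$
and $\theta(v)=a_w$.
\item For every other vertex column, let $F_v=D_v$ and
$\theta(v)=a_v$.
\item For a label column $t$ of type $(\ell,i)$, with $\ell\in H$ in
layer $j$, let $F_t=D_t\cup\{b_{j-1,i}\}$. For every other reference
column let $F_t=D_t$. In both cases let $\theta(t)=p_t$.
\item Predict each pin $\{b\}$ exactly and anchor it at $b$.
\end{itemize}
The number of errors is at most $2Nq^2+Nq\cdot rh\le4Nq^2$.

We check \eqref{eq:nest} for each kind of anchor. For a block row it
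is trivial, and a private row occurs in one column only. A vertex row
$a_w$ occurs in the predictions of the column that it anchors, of the
guards of $w$, and of the label columns for the labels of $w$. It
occurs nowhere else.

If $w$ is on a chosen path, its labels are in $H$. All these guards
and label columns are then predicted to contain $U_w$, which contains
the prediction anchored at $a_w$. If $w$ is not on a chosen path and
lies in layer $j$, the prediction anchored at $a_w$ is
$Z_w\cup B_j\cup\{a_w\}$. This is a subset of $U_w\setminus B_{j-1}$,
and hence of all these guards and label columns. Lemma~\ref{lem:nest}
now gives a transitive NEM.

Every row is an anchor, so every parent set is one of the predictions
above. Apart from loops, block rows have no parents, vertex rows have
only block rows as parents, and private rows have only block rows and
vertex rows as parents. The graph is thus a partial order with three
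levels.
\end{proof}

\paragraph{Lemma~\ref{lem:no}}
{\em Without an exact cover, every NEM has $\err+\tau\ge rq^2/8$.}

\begin{proof}
Suppose that a NEM has $e=\err(\Gamma,\theta)+\tau(\Gamma)<rq^2/8$. We
construct a set of at most $rq$ labels that opens more than half of
the graphs, contrary to Lemma~\ref{lem:paths}.

Let $X$ be a set of $\tau(\Gamma)$ pairs that contains a pair of every
violation. The {\em damage} of a main column $t$ is the set
\[
\Delta_t=(F_t\,\triangle\,D_t)\cup\{b:(b,\theta(t))\in X\}.
\]
Call $t$ {\em intact} if $\Delta_t=\emptyset$, and {\em sound} if
$|\Delta_t|<r/2$. For main columns $s$ and $t$ we have
\begin{equation}\label{eq:key}
t\text{ intact and }\theta(s)\in D_t
\quad\Longrightarrow\quad D_s\setminus D_t\subseteq\Delta_s .
\end{equation}
Indeed, if $b\in D_s\setminus D_t$ were outside $\Delta_s$, then
$(b,\theta(s),\theta(t))$ would be a violation with no pair in $X$.

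\medskip\noindent{\em Step 1: The total damage is small.}
Any two main columns of $D$ differ in at least $r$ rows. This is
because the block $Z_t$ of a reference column meets no other main
column, and the block $Z_v$ of a vertex column meets no other vertex
column. Main columns with fewer than $r/2$ errors therefore have
distinct predictions, and hence distinct anchors. In particular, sound
columns have distinct anchors.

Each pair of $X$ contributes to the damage of at most one main column
with fewer than $r/2$ errors. Every other main column contributes at
least $r/2$ to $\err$. It follows that
\begin{equation}\label{eq:budget}
\sum_{t\text{ main}}\min\bigl(|\Delta_t|,\,r/2\bigr)\le e .
\end{equation}
So at most $e$ main columns are not intact, and at most $2e/r$ are not
sound.

Call a non-source vertex {\em guarded} if at least two of its guards
are intact. An unguarded vertex has at least $r-1\ge r/2$ guards that
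are not intact, so there are at most $2e/r$ unguarded vertices. Call a
main column {\em regular} if it is sound and its anchor is not the row
of an unguarded vertex. Since sound columns have distinct anchors, at
most $4e/r<q^2/2$ main columns are not regular.

\medskip\noindent{\em Step 2: The anchors of regular columns.}
Each block row $b$ has $rq^2>e$ pins, so one of them is predicted
exactly. A prediction contains its anchor, and hence $\pa(b)=\{b\}$.
The prediction of a sound column has more than $r/2\ge1$ elements. Its
anchor is therefore not a block row.

Suppose that a regular column $s$ is anchored at a vertex row $a_w$.
Choose an intact guard $t\ne s$ of $w$. By \eqref{eq:key},
$|D_s\setminus D_t|<r/2$, so $Z_s$ meets $D_t$. By the definition of
$D_t$, the column $s$ is the vertex column of $w$ or of a predecessor
of $w$.

It follows that every regular reference column is anchored at a
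private row. There are exactly as many private rows as reference
columns. The number of regular vertex columns anchored at private rows
is thus at most the number of reference columns that are not regular.
Together with Step~1, this shows that fewer than $q^2/2$ vertex
columns either fail to be regular or are anchored at a private row.

Call a graph $G_{z,z'}$ {\em clean} if it has no such vertex column.
More than half of the graphs are clean. In a clean graph, every vertex
column is sound and is anchored at its own row or at the row of a
successor.

\medskip\noindent{\em Step 3: A small set of labels opens all clean
graphs.}
Let $H$ be the set of labels for which more than half of the $rh$
label columns are not intact. By \eqref{eq:budget},
\[
|H|\le\frac{2e}{rh}\le\frac{2e}{q}<rq .
\]
Consider a clean graph. Its source $v_0$ has no row, so it is anchored
at $a_{v_1}$ for a successor $v_1$. If $v_1$ is not the sink, it
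cannot be anchored at $a_{v_1}$ as well, so it is anchored at
$a_{v_2}$ for a successor $v_2$. Continuing, we obtain a path
$v_0,\dots,v_N$ from source to sink with $\theta(v_{j-1})=a_{v_j}$ for
all $j$.

Let $\ell$ be a label of $v_j$, and put $s=v_{j-1}$. Since $s$ is
sound, more than $r/2$ indices $i$ satisfy
$b_{j-1,i}\in D_s\setminus\Delta_s$. For such an $i$, every label
column $t$ of type $(\ell,i)$ has $\theta(s)=a_{v_j}\in D_t$ and
$b_{j-1,i}\notin D_t$. By \eqref{eq:key}, it is not intact. More than
$rh/2$ label columns of $\ell$ are therefore not intact, and so
$\ell\in H$. Thus $H$ opens every clean graph, which is the desired
contradiction.
\end{proof}

\end{document}
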